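# Knowledge-Based Programs as Plans: A Triply Exponential Succinctness Gap and the Remaining Cases of Plan Existence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knowledge-based program (KBP) is a plan whose branching conditions refer to what the agent knows. Lang and Zanuttini proved an exponential succinctness gap between KBPs and standard policies, and classified the complexity of plan existence except in two cases. We settle both cases. With only ontic actions, the existence of a KBP of bounded size is EXPSPACE-complete when loops are allowed, already for two deterministic actions and the fixed size bound 6. With only epistemic actions and arbitrary goals, it is $\Sigma_3^p$-complete, with or without loops. We also show that the succinctness gap is in fact triply exponential. A single KBP of size 13, with one loop, solves planning problems of size $O(n)$ for which every standard policy has size at least $2^{2^{2^n}-2}$, and three exponentials always suffice. The gap persists for structured policies equipped with up to $2^n-7$ bits of memory.

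## 1. INTRODUCTION

An agent executing a knowledge-based program (KBP) [3] keeps track of the states it considers possible, and chooses its next action through tests such as **if** $\mathbf K\varphi$ **then** $\pi$ **else** $\pi'$. An agent executing a standard policy may branch only on the feedback it has just received. The first agent reasons at execution time, and in exchange its plan can be shorter. It is natural to ask how much shorter, and how hard it is to decide whether a short plan exists.

After studying plan verification [5], Lang and Zanuttini addressed both questions in [6]. They obtained an exponential gap between KBPs with loops and standard policies. They also separated the while-free versions of the two languages, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. They then classified plan existence according to the available actions, the presence of loops, and the presence of a size bound. Two entries of their table were left open. Bounded existence with ontic actions and loops was only known to be in EXPSPACE. Bounded while-free existence with epistemic actions was only known to be $\Sigma_2^p$-hard and in $\Sigma_3^p$.

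KBPs have since been extended to probabilistic [7] and decentralized [10] planning. Zanuttini *et al.* [12] give a detailed account of their expressivity, succinctness, execution and verification. To our knowledge, the two entries have remained open and the exact gap with standard policies has not been determined.

Our constructions use several known ideas. Storing one tape cell in each possible state comes from hardness proofs for conformant planning [4, 9], and KBPs with doubly exponentially long executions appear in [5]. From [6] we take irreversible failure flags, twin actions that enforce an order, and the construction of a satisfying assignment through epistemic tests. The cost of structured control flow was studied by Lipton *et al.* [8]. Thorup [11] showed that structured programs have small treewidth, and Brütsch [1] gave lower bounds on the number of Boolean variables of structured reactive programs. Our size lower bound combines small treewidth with a probabilistic argument that traps an execution in smaller and smaller parts of the program.

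Sections 2 and 3 give the framework and a construction used throughout. Section 4 deals with succinctness and Section 5 with plan existence. The main results are as follows.

(a) Bounded existence with ontic actions and loops is EXPSPACE-complete for every fixed size bound $k\ge6$. The constant 6 is optimal unless $\mathsf{EXPSPACE}=\mathsf{EXP}^{\mathsf{NP}}$.

(b) Bounded existence with epistemic actions and arbitrary goals is $\Sigma_3^p$-complete, with or without loops, even if each action tests a single variable. In both (a) and (b), it is already hard to distinguish problems with a small plan from problems with no plan at all.

(c) In the worst case, and as a function of the number of variables, standard policies are triply exponentially larger than KBPs, and while-free KBPs are doubly exponentially larger. The gap between while-free KBPs and standard policies is exponential. These bounds need no complexity assumption, and in each case the number of exponentials is optimal.

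## 2. PRELIMINARIES

We follow the notation of [6]. A *state* is a valuation of a finite set $X$ of variables, and a *knowledge state* is a nonempty set $M$ of states. For a propositional formula $\varphi$, we write $Mods(\varphi)$ for its set of models, and $M\models\mathbf K\varphi$ means $M\subseteq Mods(\varphi)$.

An *epistemic formula* is built with $\wedge$ and $\vee$ from atoms $\mathbf K\varphi$ and their negations. Other connectives are abbreviations. The formula is *positive* if no atom is negated. A positive formula that is true in $M$ is true in every nonempty subset of $M$. The size of a formula counts the occurrences of variables, connectives (including constants) and $\mathbf K$.

We use the following standard property of treewidth [2, Section 7.6]. If a graph $H$ has treewidth less than $\omega$, then for every set $U$ of nodes there is a set $S$ of at most $\omega$ nodes such that each connected component of $H-S$ contains at most $|U|/2$ nodes of $U$. We say that $S$ *halves* $U$.

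## 3. KNOWLEDGE-BASED PROGRAMS AND PLANNING PROBLEMS

An *ontic action* is a formula over $X\cup X'$ that gives each state at least one successor. It turns $M$ into the set of all successors of its states. An *epistemic action* is a list of *feedbacks* $\mathbf K\varphi_1,\dots,\mathbf K\varphi_f$ such that $\bigvee_i\varphi_i$ is a tautology. In $M$ it may return any feedback with $M\cap Mods(\varphi_i)\neq\emptyset$, and this intersection becomes the new knowledge state. The action $\mathrm{test}(x)$ has feedbacks $\mathbf Kx$ and $\mathbf K\neg x$.

KBPs are built from actions and the empty program by sequencing, **if** and **while**, with epistemic formulas as conditions. The size $|\pi|$ is the number of occurrences of actions plus the total size of the conditions.

A *planning problem* $P=(I,A_O,A_E,G)$ consists of an initial knowledge state $I$ given by a formula, sets of ontic and epistemic actions, and an epistemic goal $G$. Its size $|P|$ is the total size of these formulas. A plan is *valid* if each of its executions from $I$ terminates in a knowledge state satisfying $G$.

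Our constructions with ontic actions treat the possible states as the cells of a machine. The agent announces one bit at each step, and any cell can veto a wrong announcement.

DEFINITION 1 (VETO SYSTEM). *A* veto system *$F$ consists of a set $Z$ of variables, whose valuations are called* cells*, formulas $\iota,\nu_0,\nu_1,\gamma$ over $Z$, and two functions $f_0,f_1$ from cells to cells, given by formulas over $Z\cup Z'$. It* forces *the binary word $w_0\dots w_{T-1}$ if the sets $C_0=Mods(\iota)$ and $C_{t+1}=f_{w_t}(C_t)$ have the following properties:*

- *for $t<T$, no cell of $C_t$ satisfies $\nu_{w_t}$, some cell satisfies $\nu_{1-w_t}$, and some cell falsifies $\gamma$;*
- *some cell of $C_T$ satisfies $\nu_0\wedge\nu_1$.*

*In that case, $F$* accepts *if all cells of $C_T$ satisfy $\gamma$.*

The planning problem $P(F)$ has variables $Z\cup\{dead,run,y,g\}$ and goal $\mathbf Kg$. Initially $\iota\wedge\neg dead$ holds. For $\sigma\in\{0,1\}$, the deterministic ontic action $a_\sigma$ applies $f_\sigma$ and gives $dead$ the old value of $dead\vee\nu_\sigma$. The remaining variables are *derived*, meaning that the initial formula and the effects of all actions impose

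$$run\leftrightarrow\neg(\nu_0\wedge\nu_1),\qquad y\leftrightarrow\neg\nu_1,\qquad g\leftrightarrow(\gamma\wedge\neg dead).$$

Let $\pi^*$ be the following KBP, of size 6:

> **while** $\mathbf K\,run$ **do if** $\mathbf Ky$ **then** $a_1$ **else** $a_0$ **endif endwhile**

PROPOSITION 1. *Let $F$ force $w$. If $F$ accepts, then $a_{w_0};\dots;a_{w_{T-1}}$ is the only valid action sequence for $P(F)$, and $\pi^*$ is valid. Otherwise $P(F)$ has no valid KBP.*

PROOF. After the first $t$ letters of $w$, the knowledge state is $C_t$ with $dead$ false. A proper prefix of $w$ leaves a cell that falsifies $\gamma$. A sequence that deviates from $w$, or extends it, produces a state satisfying $dead$, and all later knowledge states contain such a state. So only $w$ can be valid, and it is valid exactly when $F$ accepts.

Along $w$, $\mathbf K\,run$ holds exactly for $t<T$, and for such $t$, $\mathbf Ky$ holds exactly when $w_t=1$. Hence $\pi^*$ executes $w$. Finally, in the absence of epistemic actions, any valid KBP executes a valid action sequence. □

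## 4. SUCCINCTNESS

We compare KBPs with the standard policies of [6], and with a more powerful kind of policy that has memory.

DEFINITION 2 (STANDARD POLICY [6]). *A KBP is a* standard policy *if, whenever a condition is evaluated, the last action executed is epistemic and the condition is one of its feedbacks.*

DEFINITION 3 (CONTROLLER). *A* controller with $m$ bits of memory *has a finite undirected graph with node set $V$. Its* configurations *are the elements of $V\times\{0,1\}^m$, and one of them is initial. Each configuration either stops, executes an action, or makes a silent step. The next configuration is an arbitrary function of the current one and of the feedback received, if any. Its node must be equal or adjacent to the current node.*

Validity of controllers is defined as for KBPs. We count only nodes, so memory tests and updates may be arbitrarily complex at no cost.

A controller is *structured* if its graph is the control graph of a program built from atomic instructions by sequencing, **if** and **while**. This graph has a node for each occurrence of an instruction or a condition, a final node, and an edge for each direct transfer of control. If the only epistemic action is $\mathrm{test}(x)$, then a standard policy $\pi$ is a structured controller with at most $|\pi|+1$ nodes and one bit of memory, which holds the last feedback.

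We first bound the gaps from above.

PROPOSITION 2. *Let $P$ have $v$ variables and at most $f\geq2$ feedbacks per epistemic action, and let $Q=2^{2^v}$. If $P$ has a valid KBP, then it has a valid while-free KBP of size $2^{O(2^v)}$ and a valid standard policy of size $O(|P|f^{Q})$. If $P$ has a valid while-free KBP of size $s$, then it has a valid standard policy of size $O(|P|f^s)$.*

PROOF. Let $W_0$ be the set of knowledge states satisfying $G$. Let $W_{d+1}$ consist of $W_d$ and the knowledge states in which some action has all its possible results in $W_d$. By König's lemma, the number of actions executed by a valid KBP is bounded by some $d$, and then $I\in W_d$. Since the chain stabilizes within $Q$ steps, we may take $d\le Q$. Given a valid while-free KBP of size $s$, we may take $d\le s$. For $M\in W_{j+1}\setminus W_j$, fix an action $\alpha(M)$ whose results all lie in $W_j$.

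The formula $\mathbf K(\bigvee_{u\in M}u)\wedge\bigwedge_{u\in M}\neg\mathbf K\neg u$ has size $O(v2^v)$ and holds in $M$ only. A cascade of at most $Q$ such tests executes $\alpha(M)$ in the current knowledge state $M$, and does nothing if $M\in W_0$. A sequence of $Q$ copies of this cascade is valid and has size $2^{O(2^v)}$.

For the standard policy, unfold $\alpha$ from $I$ into a tree of depth at most $d$. After an epistemic action taken in $M$, test its possible feedbacks $\mathbf K\varphi_i$ in order of increasing $|M\cap Mods(\varphi_i)|$. If the $j$th feedback was received and the $i$th test is the first to succeed, then $i\le j$ and $M\cap Mods(\varphi_j)\subseteq M\cap Mods(\varphi_i)$. The two sets are therefore equal, and the branch taken is correct. The tree has $O(f^d)$ nodes, each contributing $O(|P|)$ to the size. □

The lower bounds use problems $P_{n,D}$, constructed in the Appendix (Definition 5). Throughout, we write

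$$N=2^n,\qquad T=N2^N+1,\qquad 1\le D\le N.$$

The problem $P_{n,D}$ has $n+11$ variables, four ontic actions, the epistemic action $\mathrm{test}(x)$, the goal $\mathbf Kg$, and size $O(n)$. It lasts exactly $T$ rounds. In each round the agent can observe a fresh bit, and must repeat the bit from $D$ rounds earlier.

PROPOSITION 3. *There is a KBP of size 13 which is valid for $P_{n,N}$ for all $n\ge3$. The smallest valid while-free KBP for $P_{n,N}$ has size between $T$ and $11T$. Every valid standard policy, with or without loops, has size at least $2^{2^{2^n}-2}$.*

PROOF. Proposition 11 in the Appendix gives valid KBPs of sizes 13 and $11T$, the second one while-free. It also shows that every valid plan executes $T$ ontic actions, and a while-free KBP executes each occurrence of an action at most once.

Structured controllers have treewidth at most 2 (Proposition 12). We can thus apply Proposition 13 to a valid standard policy $\pi$, with $\omega=3$, $m=1$ and $D=N\ge8$. This gives $|\pi|+1\ge2^{2^N-1}$. □

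For problems with $v$ variables and binary feedbacks, the worst-case size of a smallest standard policy therefore lies between $2^{2^{2^{v-11}}-2}$ and $O(|P|\cdot2^{2^{2^v}})$.

One might suspect that the third exponential would disappear if policies could store a few bits. In fact it survives exponentially many bits, and then disappears abruptly.

PROPOSITION 4. *Let $n\ge3$. Every valid structured controller for $P_{n,N}$ with at most $2^n-7$ bits of memory has at least $2^{2^{2^n}-1}$ nodes. With $2^n+1$ bits of memory, $4T+1$ nodes suffice.*

PROOF. If $m\le N-7$ then $72\cdot2^m\le2^N$, so Propositions 12 and 13 give the lower bound. For the upper bound, keep the last $N+1$ feedbacks in a shift register, initially zero. Use $T$ consecutive blocks of four nodes. Block $t$ executes $\mathrm{test}(x)$, branches on the oldest bit $\beta$ of the register, and executes the action $a_{w_t,\beta}$ of Definition 5. This controller is valid by Proposition 11. □

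The restriction on the graph is needed. With an arbitrary graph, the proof of Proposition 2 gives a controller with no memory and one node per knowledge state.

A constant delay removes the complexity assumption from [6, Proposition 1], and also allows loops in the standard policy.

PROPOSITION 5. *For $n\ge3$, $P_{n,8}$ has a valid while-free KBP of size $11T$ with atomic conditions, whereas every valid standard policy has size at least $2^{\lfloor T/8\rfloor-1}-1$.*

PROOF. Apply Propositions 11, 12 and 13 with $\omega=3$, $m=1$ and $D=8$. □

This last statement concerns standard policies. It does not replace the conditional comparisons of [6, 12] with arbitrary efficiently executable representations.

## 5. COMPLEXITY OF PLAN EXISTENCE

We now turn to the two open entries of [6].

DEFINITION 4 (BOUNDED EXISTENCE [6]). *Given a planning problem $P$ and an integer $k$ in unary,* bounded KBP existence *asks whether $P$ has a valid KBP of size at most $k$.*

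PROPOSITION 6. *Bounded KBP existence restricted to ontic actions is* EXPSPACE*-complete. Even with two deterministic actions and the goal $\mathbf Kg$, it is* EXPSPACE*-hard to distinguish problems for which $\pi^*$ is valid from problems with no valid KBP. In particular, hardness holds for every fixed $k\ge6$.*

PROOF. Membership holds for arbitrary actions [6, Proposition 7]. For hardness, Proposition 14 in the Appendix maps an instance of any language in EXPSPACE to a veto system $F$ which forces a word, and which accepts exactly when the instance is positive. By Proposition 1, $P(F)$ is as required. □

PROPOSITION 7. *For $k\le5$, bounded KBP existence restricted to ontic actions is in $\mathsf{EXP}^{\mathsf{NP}}$.*

PROOF. There are polynomially many candidate KBPs, so it suffices to verify one. Let $v$ be the number of variables. We represent knowledge states explicitly. A KBP without loops, or without actions, can be simulated in exponential time.

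Since a condition has size at least 2, two cases remain. Either the only condition is that of a loop, or there are two conditions and a single occurrence of an action. Call *pivot* the loop condition in the first case and the action in the second. In both cases, the same action sequence $u$ is executed between any two consecutive visits to the pivot.

Simulate the KBP until it first reaches the pivot, in a knowledge state $M_0$. If it stops or loops silently before that, we are done. Let $M_t$ be the result of applying $u$ to $M_0$ $t$ times. Every value of this sequence occurs for some $t<2^{2^v}$. For such a $t$, given in binary, $M_t$ is computable in exponential time by repeated squaring of the Boolean transition matrix of $u$. Within the same time bound we can decide whether the execution returns to the pivot from $M_t$.

Binary search with exponentially long NP queries now finds the least $t$ for which the execution does not return. If there is none, the KBP is invalid. Otherwise we finish the simulation from $M_t$. □

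With epistemic actions only, loops turn out to have no effect on the complexity.

PROPOSITION 8. *Bounded KBP existence restricted to epistemic actions is $\Sigma_3^p$-complete, both with and without loops. It is $\Sigma_3^p$-hard to distinguish problems with a valid while-free KBP of size at most $k$ from problems with no valid KBP. This holds even if $I=Mods(\top)$, each action tests one variable, and the goal applies $\mathbf K$ only to literals.*

PROOF. Hardness is Proposition 15 in the Appendix. For membership, we show that the validity of a KBP $\pi$, possibly with loops, can be decided in $\Pi_2^p$.

Let $q$ be the total number of feedbacks of all actions. At any moment, the knowledge state is described by the initial formula and the set $R$ of feedbacks received so far. The pair formed by the control point and $R$ thus determines the possible continuations. Since $R$ only grows, an execution meets at most $b=(|\pi|+1)(q+1)$ distinct pairs. If it repeats a pair, the segment in between can be repeated forever.

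Hence $\pi$ is invalid exactly when some execution, within $b$ steps, repeats a pair or stops outside the goal. Such a prefix can be guessed, and its conditions, its feedbacks and the goal can be checked with a SAT oracle. Guessing $\pi$ first gives membership in $\Sigma_3^p$. □

PROPOSITION 9. *Bounded KBP existence with loops, restricted to epistemic actions and positive goals, is $\Sigma_2^p$-complete.*

PROOF. The while-free version is $\Sigma_2^p$-complete [6, Proposition 10]. We show that the two versions coincide, by extending the linearization used there. Let $\pi$ be valid, and let $\pi'$ execute each action occurring in $\pi$ once, so that $|\pi'|\le|\pi|$. An execution of $\pi'$ selects one feedback per action and ends in a nonempty set $M$. Then $\pi$ has an execution in which every action always returns its selected feedback. That execution ends in a superset of $M$ satisfying $G$. As $G$ is positive, $M\models G$, so $\pi'$ is valid. □

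## 6. CONCLUSION

We have determined the number of exponentials separating KBPs, while-free KBPs and standard policies, and completed the classification of [6]. In the table below, each problem is complete for the class shown. Entries followed by a proposition number are proved here, and the others are from [6].

| | unbounded | bounded | bounded, while-free |
|---|---|---|---|
| general | 2-EXPTIME | EXPSPACE | $\Sigma_3^p$ |
| ontic | EXPSPACE | EXPSPACE (Prop. 6) | $\Sigma_2^p$ |
| epistemic | PSPACE | $\Sigma_3^p$ (Prop. 8) | $\Sigma_3^p$ (Prop. 8) |
| epistemic, positive goals | coNP | $\Sigma_2^p$ (Prop. 9) | $\Sigma_2^p$ |

We leave open the complexity of bounded existence with a single ontic action, and that of the epistemic case when $k$ is written in binary.

# APPENDIX

## A. SUCCINCTNESS

We start with a veto system $F_n$, for $n\ge1$, which runs an $N$-bit counter on a rotating ring. A cell has an $n$-bit position $i$ and four further bits: a digit $b$, a carry $c$, a marker $e$ and a halting bit $h$.

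- The formula $\iota$ is $\neg b\wedge\neg c\wedge\neg h\wedge(e\leftrightarrow i=0)$.
- The function $f_\sigma$ replaces $i$ by $i-1\bmod N$. If the old position is 0, it also replaces $(b,c,h)$ by $(b\oplus\theta,\ b\wedge\theta,\ e\wedge\sigma)$, where $\theta=\sigma\vee e$. Nothing else changes.
- The formula $\nu_\sigma$ is $h\vee(i=N-1\wedge c\ne\sigma)$, and $\gamma$ is $e\to h$.

All these formulas have size $O(n)$. For the decrement, note that the lowest bit always flips, and any other bit flips exactly when the bit below it goes from 0 to 1.

PROPOSITION 10. *$F_n$ forces a word $w$ of length $T=N2^N+1$, and accepts.*

PROOF. Call cell $j$ the cell that starts in position $j$. At time $t$ it is in position $j-t\bmod N$. As long as no cell satisfies $h$, cell 0 falsifies $\gamma$ and exactly one letter escapes a veto. This letter $w_t$ is the carry of the cell in position $N-1$. Thus $w_0=0$, and for $t>0$, $w_t$ is the carry produced at step $t-1$.

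For $q<2^N$, steps $qN,\dots,qN+N-1$ update cells $0,\dots,N-1$ in order. Cell 0 receives $\theta=1$, and each other cell receives the carry of the preceding one. So these steps take the number written in the digits from $q$ to $q+1\bmod2^N$, and $w_{(q+1)N}=1$ exactly when $q=2^N-1$.

It follows that $h$ is first set at step $N2^N$, in cell 0. After this step, cell 0 satisfies $\nu_0\wedge\nu_1$ and all cells satisfy $\gamma$. □

We now use the same ring as a delay line.

DEFINITION 5. *The problem $P_{n,D}$ is obtained from $P(F_n)$ by adding variables $x$ and $z$, and a derived variable $due\leftrightarrow(i=N-D\to z)$. Initially $z$ is false and $x$ is unconstrained. The actions are $\mathrm{test}(x)$ and $a_{\sigma,\beta}$ for $\sigma,\beta\in\{0,1\}$. The action $a_{\sigma,\beta}$ behaves like $a_\sigma$, with three additional effects, all evaluated in the old state:*

- *if $i=N-D$ and $z\ne\beta$, then $dead$ becomes true;*
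- *if $i=0$, then $z$ receives the value of $x$, and otherwise $z$ is unchanged;*
- *$x$ receives a nondeterministic value.*

The *time* is the number of ontic actions executed so far. For an infinite binary sequence $r=r_0r_1\dots$, the *$r$-execution* of a plan is the one in which every test made at time $t$ returns $r_t$. We put $r_t=0$ for $t<0$.

Each of the $N$ initial cells has a trajectory of states along which $x=r_t$ at each time $t$. These trajectories agree with all feedbacks, so they stay inside the knowledge state. In particular, the $r$-execution is always possible. Conversely, every execution is an $r$-execution for some $r$.

Let $B$ be the following KBP, of size 11:

> $\mathrm{test}(x)$;
> **if** $\mathbf Ky$ **then** (**if** $\mathbf K\,due$ **then** $a_{1,1}$ **else** $a_{1,0}$ **endif**)
> **else** (**if** $\mathbf K\,due$ **then** $a_{0,1}$ **else** $a_{0,0}$ **endif**) **endif**

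PROPOSITION 11. *A KBP or controller is valid for $P_{n,D}$ only if, for every $r$, the ontic actions of its $r$-execution are exactly $a_{w_t,r_{t-D}}$ for $t=0,\dots,T-1$. Conversely, a plan that executes these actions, each preceded by $\mathrm{test}(x)$, and then stops is valid. In particular, the sequence of $T$ copies of $B$ and the KBP* **while** $\mathbf K\,run$ **do** $B$ **endwhile***, of size 13, are valid.*

PROOF. Follow the $N$ trajectories associated with $r$, and consider the cell in position $N-D$ at time $t$. If $t\geq D$, its last visit to position 0 before time $t$ was at time $t-D$. If $t<D$, there was no such visit. In both cases it has $z=r_{t-D}$.

If the plan is valid, all $N$ trajectories end in $\gamma\wedge\neg dead$. Their cells evolve as in $P(F_n)$, and $dead$ is set whenever it is set there. By Propositions 1 and 10, the first indices of the ontic actions spell $w$. By the previous paragraph, the second index at time $t$ is $r_{t-D}$.

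Conversely, suppose that a test precedes every ontic action. Then the knowledge state consists exactly of the current states of the $N$ trajectories, except that $x$ is unconstrained until it has been tested. The stated actions never set $dead$, so $\mathbf Kg$ holds at time $T$. Along this execution, $\mathbf K\,run$ holds exactly for $t<T$. For such $t$, $\mathbf Ky$ holds exactly when $w_t=1$, and $\mathbf K\,due$ exactly when $r_{t-D}=1$. By induction on $t$, both KBPs execute the stated actions. □

The next fact is well known (see [11]). We include a proof for our syntax.

PROPOSITION 12. *The graph of a structured controller has treewidth at most 2.*

PROOF. For a subprogram $S$, let $out(S)$ be the node reached when $S$ ends. Let $in(S)$ be its first node, or $out(S)$ if $S$ is empty. We build by induction a tree decomposition covering the nodes of $S$, the node $out(S)$, and the transfers of control from nodes of $S$. Its bags have size at most 3, and its root bag contains $in(S)$ and $out(S)$. Empty and atomic programs need one bag.

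- For $S_1;S_2$, attach both decompositions to the new root $\{in(S_1),in(S_2),out(S)\}$.
- For a conditional with condition node $c$ and branches $S_1,S_2$, take two adjacent bags $\{c,in(S_j),out(S)\}$, $j=1,2$, one of which is the root. Attach to each the decomposition of its branch.
- For a loop with condition node $c$ and body $S_1$, we have $out(S_1)=c$. Attach the decomposition of $S_1$ to the new root $\{c,in(S_1),out(S)\}$. □

PROPOSITION 13. *Consider a valid controller for $P_{n,D}$ with $m$ bits of memory, whose graph $H$ has treewidth less than $\omega$. If $24\,\omega\,2^m\le2^D$, then $H$ has at least $2^{\lfloor T/D\rfloor-1}$ nodes.*

PROOF. Let $V$ be the node set of $H$, and let $L=T-D$. We first show that a given node is unlikely to be visited in the distant future. We then confine the execution to sets of nodes whose size is halved every $D$ rounds.

*Visits to one node.* Suppose that a configuration is visited at time $t$ in the $r$-execution and at time $t'$ in the $r'$-execution, with $r_t=r'_{t'}$. Let

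$$r''=r'_0\dots r'_{t'}\,r_{t+1}r_{t+2}\dots$$

The $r''$-execution follows the $r'$-execution up to its visit, and then continues as the $r$-execution does after its own visit. It therefore has $t'+(T-t)$ ontic actions, and Proposition 11 gives $t=t'$. If $t\le L$, at least $D$ ontic actions follow the visit. The second indices of the first $D$ of them spell both $r_{t-D}\dots r_{t-1}$ and $r'_{t-D}\dots r'_{t-1}$, so these words are equal.

Thus a configuration and the current bit determine the time $t$ of a visit, and if $t\le L$ they determine the $D+1$ bits $r_{t-D},\dots,r_t$. Let $r$ be uniformly random, and condition on any prefix $p=r_0\dots r_{s-1}$. If $t\ge s+D$, those $D+1$ bits lie outside the prefix. Summing over the $2^m$ memory contents and the two current bits, we obtain for every node $u$

$$\Pr\big[u\text{ is visited at a time in }[s+D,L]\ \big|\ p\big]\le2^{m+1}2^{-(D+1)}\le\frac1{24\omega}.\tag{1}$$

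*Confinement.* For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ that have a neighbour in $U$. We claim that for every $j$ with $s=jD\le L$, there are a prefix $p$ of length $s$ and a set $U\subseteq V$ such that:

1. $|U|\le|V|/2^j$;
2. $|\partial U|\le4\omega$;
3. given $p$, with probability at least $1/2$, all nodes visited at times in $[s,L]$ belong to $U$.

For $j=0$, take $U=V$. Now assume the claim for $j$, and suppose $s+D\le L$. Choose $S_1$ halving $U$ and $S_2$ halving $\partial U$, each with at most $\omega$ nodes, and put $S=S_1\cup S_2$. Let $E$ be the event that a node of $\partial U\cup S$ is visited at a time in $[s+D,L]$. This set has at most $6\omega$ nodes, so (1) gives $\Pr[E\mid p]\le1/4$.

Consider the $2^D$ extensions $p'$ of $p$ to length $s+D$. Fewer than half of them satisfy $\Pr[E\mid p']>1/2$. The first node $u(p')$ visited at time $s+D$ depends only on $p'$, and by item 3 it lies in $U$ for at least half of the extensions. We can therefore fix $p'$ with $u(p')\in U$ and $\Pr[E\mid p']\le1/2$. Then $u(p')\notin S$, since otherwise $E$ would be certain.

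Let $U'$ be the connected component of $u(p')$ in the subgraph induced by $U\setminus S$. Note that $\partial U'\subseteq\partial U\cup S$. We check the three items for $j+1$, $p'$ and $U'$.

1. The set $U'\subseteq U$ is connected and avoids $S_1$, so $|U'|\le|U|/2$.
2. The nodes of $\partial U'\setminus S$ belong to $\partial U$ and to the component of $H-S_2$ containing $U'$. There are at most $|\partial U|/2\le2\omega$ of them, so $|\partial U'|\le4\omega$.
3. An execution that leaves $U'$ must visit $\partial U'$. Hence, unless $E$ occurs, it stays in $U'$ at all times in $[s+D,L]$.

This proves the claim. For $j=\lfloor L/D\rfloor=\lfloor T/D\rfloor-1$, item 3 shows that $U$ is nonempty, and item 1 gives $|V|\ge2^j$. □

## B. PLAN EXISTENCE

PROPOSITION 14. *For every language in* EXPSPACE*, one can map each input in polynomial time to a veto system which forces some word, and which accepts exactly when the input belongs to the language.*

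PROOF. Take a deterministic one-tape Turing machine with tape alphabet $\{0,1\}$ that decides the language. It starts at address 0, on a binary encoding of the input followed by zeros. It always halts and uses only addresses $0,\dots,2^p-1$, where $p$ is polynomial in the input length.

A cell is a tuple $(i,b,j,q)$ consisting of an address, its content, the head position and the control state. Unused codes for $q$ count as rejecting halting states.

- The formula $\iota$ says that $j=0$, that $q$ is initial, and that $b=1$ exactly when $i$ is the address of a 1 in the encoded input.
- If $q$ is halting, $f_\sigma$ leaves the cell unchanged. Otherwise, let the transition on $(q,\sigma)$ write $\sigma'$, move by $d$ and enter $q'$. Then $f_\sigma$ maps the cell to $(i,b',j+d\bmod2^p,q')$, where $b'=\sigma'$ if $i=j$ and $b'=b$ otherwise.
- The formula $\nu_\sigma$ says that $q$ is halting, or that $i=j$ and $b\neq\sigma$.
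- The formula $\gamma$ says that $q$ is the accepting halting state.

These formulas have polynomial size. Let $w_t$ be the symbol scanned at step $t$. By induction, $C_t$ has exactly one cell per address, carrying the content of this address, the head position and the control state after $t$ steps.

Before the machine halts, $\gamma$ is false, and the only veto is that of the scanned cell against $1-w_t$. When it halts, every cell satisfies $\nu_0\wedge\nu_1$, and $\gamma$ holds exactly when the machine accepts. □

PROPOSITION 15. *From a formula*

$$\psi=\exists x_1\dots x_n\ \forall x_{n+1}\dots x_{2n}\ \exists x_{2n+1}\dots x_{3n}\ \varphi$$

*one can compute in polynomial time a unary integer $k$ and a problem $P$, of the restricted form in Proposition 8, with the following properties. If $\psi$ is true, then $P$ has a valid while-free KBP of size $k$. If $\psi$ is false, then $P$ has no valid KBP.*

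PROOF. The variables are $x_1,\dots,x_{3n}$ and, for each $\ell\le3n$, a *layer* of four variables $u_{\ell,\kappa,\beta}$ with $\kappa,\beta\in\{0,1\}$. Layer $\ell$ is *existential* or *universal* according to the quantifier of $x_\ell$. We take $I=Mods(\top)$ and the actions $\mathrm{test}(u_{\ell,\kappa,\beta})$. An execution is thus determined by the actual state, and the knowledge state consists of all states that agree with the tests made so far.

If exactly one variable $u_{\ell,\kappa,\beta}$ of layer $\ell$ has been tested, we call $\kappa$ the *key* of the layer, $\beta$ its *choice*, and the observed value its *answer*. Let $\epsilon_\ell$ be the choice if the layer is existential, and the answer if it is universal. The goal is the conjunction of three conditions.

- (G1) Exactly one variable of each layer has been tested.
- (G2) The key of layer 1 is 0, and for $\ell<3n$ the key of layer $\ell+1$ is the answer of layer $\ell$.
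- (G3) Some existential layer has answer 1, or $\varphi(\epsilon_1,\dots,\epsilon_{3n})$ is true.

That $u$ has been tested is expressed by $\mathbf Ku\vee\mathbf K\neg u$. That layer $\ell$ has answer 1 is expressed by $One_\ell=\bigvee_{\kappa,\beta}\mathbf Ku_{\ell,\kappa,\beta}$. So the goal has polynomial size and applies $\mathbf K$ only to literals.

*Suppose that $P$ has a valid KBP.* We first show that no execution tests layer $\ell+1$ before it has tested layer $\ell$. Assume that one does, by testing $u_{\ell+1,\kappa,\beta}$. Change the actual state by giving all four variables of layer $\ell$ the value $1-\kappa$. The execution is unchanged up to that test. By (G1), it ends with key $\kappa$ in layer $\ell+1$ and answer $1-\kappa$ in layer $\ell$, which contradicts (G2).

For $\vec b\in\{0,1\}^n$, consider the actual state in which the variables of layer $n+i$ equal $b_i$, for $i=1,\dots,n$, and all other variables are false. The resulting executions coincide until layer $n+1$ is first tested. By then layers $1,\dots,n$ have been tested, so their choices $\vec a$ do not depend on $\vec b$. All existential answers are 0, so (G3) yields a vector $\vec c$ satisfying $\varphi(\vec a,\vec b,\vec c)$. Hence $\psi$ is true.

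*Suppose that $\psi$ is true*, with witness $\vec a$ for the first block. Let $play(1,\beta)$ be $\mathrm{test}(u_{1,0,\beta})$, and for $\ell>1$ let $play(\ell,\beta)$ be

> **if** $One_{\ell-1}$ **then** $\mathrm{test}(u_{\ell,1,\beta})$ **else** $\mathrm{test}(u_{\ell,0,\beta})$ **endif**

The plan needs to refer to its earlier choices inside the scope of $\mathbf K$. For this purpose, let $\Lambda$ be the conjunction, over all $\ell,\kappa,\beta$, of

- $u_{\ell,\kappa,\beta}\leftrightarrow(x_\ell\neq\beta)$ if layer $\ell$ is existential;
- $u_{\ell,\kappa,\beta}\leftrightarrow x_\ell$ if layer $\ell$ is universal.

Every valuation of $x_1,\dots,x_{3n}$ extends to exactly one model of $\Lambda$.

The KBP $\pi$ handles the layers in order. It executes $play(\ell,a_\ell)$ for $\ell\le n$, then $play(\ell,0)$ for $n<\ell\le2n$, and then for each $\ell>2n$

> **if** $\mathbf K\neg(\Lambda\wedge\varphi\wedge x_\ell)$ **then** $play(\ell,0)$ **else** $play(\ell,1)$ **endif**

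Its size is polynomial and does not depend on $\vec a$, so the reduction can compute $k=|\pi|$.

Every execution of $\pi$ satisfies (G1) and (G2). For (G3), it suffices to consider an execution in which all existential answers are 0. Under $\Lambda$, the feedback received in a layer $j$ is then equivalent to $x_j=\epsilon_j$. So just before layer $\ell$ is played, the models of $\Lambda$ in the knowledge state correspond exactly to the valuations extending $\epsilon_1\dots\epsilon_{\ell-1}$. For $\ell>2n$, the plan therefore chooses 1 exactly when $\epsilon_1\dots\epsilon_{\ell-1}1$ extends to a model of $\varphi$.

By the choice of $\vec a$, the word $\epsilon_1\dots\epsilon_{2n}$ extends to a model of $\varphi$, and each later choice preserves this property. Hence $\varphi(\epsilon_1,\dots,\epsilon_{3n})$ is true, and $\pi$ is valid. □
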